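# Carries Come for Free: The Limits of Parasite Features in Additive Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear alignment map can pass a causal abstraction test by wiring a direction that discriminates a feature to an unrelated direction that steers the output. Sutter et al. (2026) call the result a *parasite feature*, give sufficient conditions for one to exist, and find one for the carry in addition. We ask which features can meet such conditions when the task is a finite group operation (e.g., modular addition), inputs are uniform, and the layer is a sum of arbitrary codes for the two operands and the answer. If the codes expose digits linearly, the carry is perfectly discriminable without ever being computed. Our main result is a converse. Suppose that, outside an ε fraction of inputs, a binary feature has a discriminative direction whose spread-to-gap ratio is below 1/2 (1/3 for non-abelian groups). Then the feature is O(√ε)-close to a carry, a property of a single operand or of the answer, or a disjoint union of the two. The exponent and the abelian threshold are optimal. For large prime moduli, a weaker bound holds at every fixed ratio below 1, and this threshold is also optimal. Under a graded steering assumption, these bounds apply to linear alignments of every rank.

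## 1 Introduction

Causal abstraction tests whether a neural network implements an algorithm by comparing the two under interventions (Beckers and Halpern, 2019; Geiger et al., 2024). The test searches for an alignment map, so what it shows depends on what the map can do by itself. Unrestricted maps make it vacuous (Sutter et al., 2025), and even linear ones can exploit pathways the network does not use (Makelov et al., 2023; Grant et al., 2025).

Sutter et al. (2026) recently isolated one such mechanism. If one direction separates a feature's two classes into tight clusters and another steers the output, a linear map can connect them. Their main non-constructed example of this **parasite feature** is the carry in two-digit addition, a variable from the MIB benchmark (Mueller et al., 2025). They expect their conditions to hold widely, and leave the question of prevalence open.

In this paper, we answer that question for **additive layers**, which store the operands and the answer and nothing else. A property of one stored number can of course feed a parasite. The issue is which *relations between* the operands can, since those are what a researcher would take as evidence of an intermediate computation. For group operations, when the clusters are tight enough, carries are essentially the only such relations. In this model, the carry experiment cannot be repeated with a substantially different relation.

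We first give an example (§3) and definitions (§4). We then prove necessary conditions for discovering a parasite (§5), and construct examples showing where they are sharp (§6). The main tool is a stability theorem for Boolean functions on a group's multiplication table. Its noiseless case is a theorem of Bailey et al. (2019) on Latin squares (§8).

## 2 Causal Abstraction

Let $G$ be a nontrivial finite group. An input $\mathbf x=(a,b)$ is uniform on $G^2$, and its answer is $c=ab$. Addition modulo $N$ is the case $G=\mathbb Z_N$. Any two of $a,b,c$ are independent and uniform.

The **algorithm** has one binary inner node, with value $f(\mathbf x)$, and it outputs $g(\mathbf x,v)$ when this node is set to $v$. The **network** has hidden state $\mathbf h(\mathbf x)\in\mathbb R^d$ at the layer under study. A **linear alignment** changes basis, copies some coordinates from a source input $\mathbf x'$ into a base input $\mathbf x$, and changes back. The result is

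$$\mathbf h^{\mathbf x'\to\mathbf x}=\mathbf h(\mathbf x)+P\big(\mathbf h(\mathbf x')-\mathbf h(\mathbf x)\big),$$

where $P$ is a projection whose rank is the number of copied coordinates. Every projection arises in this way, and rotations give the orthogonal ones. The alignment's **accuracy** is the probability, for independent $\mathbf x,\mathbf x'$, that the network outputs $g(\mathbf x,f(\mathbf x'))$ from this state.

## 3 Motivating Example: A Carry That Is Never Computed

Consider a network that adds two integers as scalars, and afterwards records the ones digits of all three numbers in one-hot form:

$$\mathbf h(a,b)=\big(\mathbf e_{a\bmod 10},\ \mathbf e_{b\bmod 10},\ \mathbf e_{(a+b)\bmod 10},\ a+b\big)\in\mathbb R^{31}.$$

It outputs the integer nearest to the last coordinate. No carry takes part in this computation. However, the carry $\kappa$ satisfies

$$10\,\kappa(a,b)=(a\bmod 10)+(b\bmod 10)-\big((a+b)\bmod 10\big).$$

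So $\kappa=\langle\mathbf r,\mathbf h\rangle$ for a vector $\mathbf r$ supported on the thirty coordinates that the output ignores. The rank-one projection $P=(\mathbf r/\|\mathbf r\|^2+n\,\mathbf e_{31})\,\mathbf r^\top$ shifts the output by exactly $n(\kappa(\mathbf x')-\kappa(\mathbf x))$. With $n=10$, the schoolbook algorithm is aligned perfectly. Every other integer $n$ works equally well.

No rotation aligns the schoolbook algorithm perfectly. The inputs $19+11$ and $10+20$ have different carries, but their hidden states are at distance 2, so an orthogonal projection cannot move the output by 10.

This network thus shows three effects that Sutter et al. (2026) report for Llama-3.1-8B: linear maps succeed, rotations fall short, and the shift need not be 10. One might expect other relations, such as "the ones digits sum to at least 12", to be alignable in the same way. Corollary 1 will show that this one is not, however the three numbers are encoded alongside the output coordinate.

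## 4 Defining Additive Functions, Carries, and Readable Features

A function on $G^2$ is **unary** if it depends on only one of $a$, $b$, $c$, and **additive** if it is a sum of unary functions. Let $\Delta(f)$ be the minimum of $\mathbb E(f-F)^2$ over additive $F$. By pairwise independence, the minimizer is $\mathbb E[f|a]+\mathbb E[f|b]+\mathbb E[f|c]-2\mathbb Ef$. Hence

$$\Delta(f)=\operatorname{Var}f-\operatorname{Var}\mathbb E[f|a]-\operatorname{Var}\mathbb E[f|b]-\operatorname{Var}\mathbb E[f|c].\tag{1}$$

**Definition 1.** Let $\chi:G\to\mathbb Z_m$ be a surjective homomorphism, with $m\ge1$. A **digit** is a map $G\to\{0,\dots,m-1\}$ congruent to $\chi$ plus a constant. The **carry** of two digits $d_1,d_2$ for the same $\chi$ is $\kappa(a,b)=\mathbf 1[d_1(a)+d_2(b)\ge m]$. A **padded carry** is a $\{0,1\}$-valued function $\kappa+u$, where $u$ is unary and $\{0,1\}$-valued.

For $m=1$, the padded carries are exactly the unary features. For larger $m$, padding allows, e.g., "the ones digits sum to at least 9". The residue $d_3=(d_1+d_2)\bmod m$ is a digit of $c$, and

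$$m\,\kappa=d_1(a)+d_2(b)-d_3(c).\tag{2}$$

Padded carries are therefore additive. We write $\operatorname{dist}(f)$ for the minimum of $\Pr[f\ne f']$ over padded carries $f'$.

**Definition 2.** A function $w:G^2\to\mathbb R$ **$(\rho,\varepsilon)$-reads** a feature $f:G^2\to\{0,1\}$ if there is a set of *good* inputs, of probability at least $1-\varepsilon$, on which

$$|w(\mathbf x)-w(\mathbf x')|\le\rho\ \text{ if }f(\mathbf x)=f(\mathbf x'),\qquad w(\mathbf x)-w(\mathbf x')\ge1\ \text{ if }f(\mathbf x)>f(\mathbf x').$$

Thus $\rho$ bounds the ratio of within-class spread to between-class gap. In the notation of Sutter et al. (2026), their Assumptions 2 and 3 imply that a linear functional of $\mathbf h$ $(\rho,0)$-reads $f$, with

$$\rho=\frac{\varepsilon_{\mathtt{spread}}}{2\delta_{\mathtt{disc}}}<\frac{\varepsilon_{\mathtt{gap}}}{\varepsilon_{\mathtt{max}}+\delta_{\mathtt{steer}}}<1.$$

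The last step uses $\varepsilon_{\mathtt{gap}}\le|\varepsilon_{\mathtt{max}}-\delta_{\mathtt{steer}}|$. Their theorem therefore operates in the range $\rho<1$.

## 5 Necessary Conditions for Discovering Parasite Features

We first record the general form of the example in §3.

**Proposition 1.** *Let $f=\kappa+u$ be a padded carry, and suppose $d_1(a)$, $d_2(b)$, $d_3(c)$ and $u$ are affine functions of $\mathbf h(\mathbf x)$. Then $\langle\mathbf r,\mathbf h\rangle-f$ is constant for some $\mathbf r$. For every $\lambda\in\mathbb R$, and every $\boldsymbol\psi$ such that $\mathbf r,\boldsymbol\psi$ are linearly independent, some rank-one alignment shifts $\langle\boldsymbol\psi,\mathbf h\rangle$ by exactly $\lambda(f(\mathbf x')-f(\mathbf x))$.*

*Proof.* Equation (2) gives $\mathbf r$. As in the construction of Sutter et al., take $P=\mathbf p\mathbf r^\top$ with $\langle\mathbf r,\mathbf p\rangle=1$ and $\langle\boldsymbol\psi,\mathbf p\rangle=\lambda$. ∎

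Our converse uses two assumptions.

**Assumption 1 (Additivity).** $\mathbf h(a,b)=\mathbf h_1(a)+\mathbf h_2(b)+\mathbf h_3(c)$ for arbitrary maps $\mathbf h_i:G\to\mathbb R^d$.

**Assumption 2 (Graded steering).** There are a vector $\boldsymbol\psi$, reference levels $o:G\to\mathbb R$, and constants $0\le\delta_0<\delta_1$ with the following property. If the network, on base input $\mathbf x$, outputs $g(\mathbf x,v)$ from a state $\mathbf h$, then $t=\langle\boldsymbol\psi,\mathbf h\rangle-o(c)$ satisfies

$$|t|\le\delta_0\ \text{ if }v=f(\mathbf x),\qquad (v-f(\mathbf x))\,t\ge\delta_1\ \text{ otherwise}.$$

Assumption 1 makes every linear functional of the layer additive. It places no limit on the width or on the codes.

Assumption 2 says that a successful intervention must work through the steering direction. (Sutter et al. assume that moving along it suffices. A lower bound needs the reverse implication.) The network of §3 with $n=10$ has $\delta_0/\delta_1=1/19$. If a network's behavior instead switches abruptly at $t=\pm\delta$, our results apply to accuracy with margin $\eta$, by taking $\delta_0=\delta-\eta$ and $\delta_1=\delta+\eta$.

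Below, $C$ is an absolute constant and $q$ is the least index of a proper subgroup of $G$. Thus $q=p$ for addition modulo a prime $p$. We set $\rho_G=1/2$ if $G$ is abelian and $\rho_G=1/3$ otherwise.

**Theorem 1.** *For every finite group $G$ and every $f:G^2\to\{0,1\}$,*

$$\Delta(f)\le\operatorname{dist}(f)\le C\sqrt{\Delta(f)}.$$

*Proof sketch.* The full proof is in Appendix A. Modulo 1, the best additive fit to $f$ is an approximate homomorphism to the circle, which we round to a true one. This identifies the base $m$. Each summand is then confined to an interval of length about 1, which forces it to be nearly a scaled digit. ∎

**Theorem 2.** *Suppose an additive function $(\rho,\varepsilon)$-reads $f$.*

*(a) If $\rho<\rho_G$, then $\operatorname{dist}(f)\le C\sqrt\varepsilon$. In particular, $f$ is a padded carry when $\varepsilon=0$.*

*(b) If $\rho<1$, then $\operatorname{dist}(f)\le C(1-\rho)^{-2}\big(\varepsilon^{1/6}+q^{-1/2}\big)$.*

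*Proof sketch.* The full proof is in Appendix B. Additive functions satisfy a six-term identity on abelian groups and an eight-term identity on all groups. Below $\rho_G$, the identity survives rounding to $f$. Above $\rho_G$ it can fail, but the failures of $f$ lie near a short list of patterns. Their distribution is translation invariant, which is impossible unless the failures are small or $G$ has a subgroup of small index. Either way we bound $\Delta(f)$ and apply Theorem 1. ∎

Neither bound requires the spread to be close to zero. Under Assumption 1, Theorem 2 describes the features to which the theorem of Sutter et al. can apply. The next result shows that other alignments, including those of higher rank, face the same restriction.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\rho=\delta_0/\delta_1$. If a linear alignment of any rank has accuracy at least $1-\varepsilon$ for a nonconstant feature $f$, then:*

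*(a) if $\rho<\rho_G$ and $\varepsilon=0$, then $f$ is a padded carry;*

*(b) if $\rho<1/7$, then $\operatorname{dist}(f)\le C\sqrt{\varepsilon/\operatorname{Var}f}$;*

*(c) in all cases, $\operatorname{dist}(f)\le C(1-\rho)^{-2}\big(\varepsilon^{1/12}+q^{-1/2}\big)$.*

Part (b) is a lower bound on error: every linear alignment fails on at least a $\operatorname{Var}f\cdot\operatorname{dist}(f)^2/C^2$ fraction of interventions, at any width. Part (a) also reaches the original, non-modular task.

**Corollary 1.** *Consider integer addition with $a,b\in\{10,\dots,99\}$. Suppose Assumptions 1 and 2 hold with $c=a+b$ and $\delta_0/\delta_1<1/2$. If a binary feature of the two ones digits has a linear alignment of accuracy 1, then it is a padded carry in base $1$, $2$, $5$ or $10$.*

Both results are proved in Appendix C.

## 6 Sharpness Results

Throughout, $e(t)=e^{2\pi it}$, and elements of $\mathbb Z_N$ are identified with $0,\dots,N-1$.

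### 6.1 The Square Root Is Necessary

Let $G=\mathbb Z_N$, $2\le k\le N/20$, and $S=\{0,2,\dots,2k-2\}$. Define

$$F=\mathbf 1[a+b\ge N]+\mathbf 1[a\in S],\qquad f=\min(F,1).$$

The additive function $F$ differs from $f$, by 1, on $k(k-1)$ inputs. With $\varepsilon=k^2/N^2$, it follows that $\Delta(f)\le\varepsilon$ and that $F$ $(0,\varepsilon)$-reads $f$. We claim that $\operatorname{dist}(f)\ge\sqrt\varepsilon/4$.

Suppose a padded carry $f'$ is at distance $D<k/(4N)$ from $f$. Let $X=\mathbb E[f|a]$ and $X'=\mathbb E[f'|a]$, so that $\mathbb E|X-X'|\le D$. We have $X=1$ on $S$ and $X=a/N$ elsewhere. Hence $\mathbb E|X'-a/N|\le D+k/N\le1/16$, and so $\mathbb E\,e(X'-a/N)\ne0$.

By (2), $e(X')$ is a constant times a character. Orthogonality of characters gives $X'\equiv a/N+\text{const}\pmod 1$. As $X'\in[0,1]$, its cyclic increments are $1/N$ or $1/N-1$. They sum to zero, so exactly one is negative.

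For all but at most one $a\in S$, the increments of $X$ and $X'$ from $a$ to $a+1$ therefore differ by $1-a/N\ge1/2$. This gives $D\ge(k-1)/(2N)\ge k/(4N)$, a contradiction.

So the exponent in Theorems 1 and 2(a) is optimal. It is also optimal in Theorem 3(b). Use the layer $(F,c)$ with the readout of §3, and let $g(\mathbf x,v)=c+10(v-f(\mathbf x))$. Reading $F$ gives accuracy at least $1-2\varepsilon$, and $\operatorname{Var}f\ge1/5$.

### 6.2 New Features Appear at Ratio 1/2

Let $H$ be a subgroup of index $j\ge3$, and let $f=\mathbf 1[a\in H,\ b\in H]$. It never happens that exactly two of $a,b,c$ lie in $H$. So

$$w=\tfrac12\big(\mathbf 1_H(a)+\mathbf 1_H(b)+\mathbf 1_H(c)\big)$$

equals $3/2$ where $f=1$, and equals $0$ or $1/2$ elsewhere. Thus $w$ $(1/2,0)$-reads $f$. But (1) gives

$$\operatorname{dist}(f)\ge\Delta(f)=\frac{j^2-1-3(j-1)}{j^4}=\frac{(j-1)(j-2)}{j^4}>0.$$

With $H$ trivial, this shows that $\rho_G=1/2$ is optimal in Theorem 2(a) for every abelian group of order at least 3. The feature "both operands are multiples of 5" on $\mathbb Z_{5N}$ shows that $q$ cannot be replaced by $|G|$ in Theorem 2(b).

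### 6.3 For Prime Moduli, New Features Appear as the Ratio Tends to 1

Let $G=\mathbb Z_p$ with $p$ an odd prime. Put $\alpha=(a+\frac12)/p$ and $\beta=(b+\frac12)/p$. Consider a carry with the wrong threshold, $f=\mathbf 1[\alpha+\beta>3/2]$.

The function $k=\lfloor\alpha+\beta+\frac12\rfloor$ is additive, because the discarded fractional part depends only on $c$. Also additive is

$$\sigma=\sin\pi\alpha\,\sin\pi\beta\,\cos\pi(\alpha+\beta)=\tfrac14\big(\cos2\pi\alpha+\cos2\pi\beta-\cos2\pi(\alpha+\beta)-1\big).$$

As $p$ is odd, $\sigma$ never vanishes, and its sign is $(-1)^k$. For $k=0,1,2$, the function $w=k+\sigma/2$ therefore lies in $(0,\frac12]$, $[\frac12,1)$ and $(2,\frac52]$ respectively. Since $f=\mathbf 1[k=2]$, the function $w$ $(\rho_p,0)$-reads $f$ for some $\rho_p<1$.

As $p\to\infty$, we have $\mathbb Ef\to1/8$. Each conditional mean in (1) tends in law to $\max(U-\frac12,0)$, with $U$ uniform on $[0,1]$. Hence

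$$\operatorname{dist}(f)\ge\Delta(f)\to\tfrac7{64}-3\big(\tfrac1{24}-\tfrac1{64}\big)=\tfrac1{32}.$$

The prefactor in Theorem 2(b) must therefore diverge as $\rho\to1$, and no such bound holds at $\rho=1$.

## 7 Discussion

**The carry as a benchmark variable.** A layer that linearly exposes the ones digits of the operands and the answer also exposes the carry. Finding the carry after the answer has been formed is thus weak evidence that the network used it. Feucht et al. (2026) locate the computation of sums in Llama-3.1-8B at layer 18, and Sutter et al. (2026) obtain their best carry alignment at layer 20. This ordering is consistent with our explanation, but does not establish it.

**Controls.** Equation (1) can be evaluated without a network. On $\mathbb Z_{10}$, it gives $\Delta=0$ for the carries in bases 2, 5 and 10. It gives $0.0168$ for "the ones digits sum to at least 12", and $0.08$ for "the ones digits are equal". Under the hypotheses of Corollary 1, the last two features cannot be aligned perfectly. Varying the feature in this way complements the control of Sutter et al., which varies the shift $n$. Groups with no nontrivial abelian quotient, such as $A_5$, offer another option: there, every padded carry is unary.

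**Limitations.** Both assumptions are idealizations, and we run no experiments. Assumption 1 has the form that Kantamneni and Tegmark (2025) fit to last-token states in GPT-J, but real layers contain other terms that an alignment could read. Assumption 2 excludes readouts that use different steering directions for different inputs. For integer addition, we classify only features of the ones digits. We do not know whether the threshold $1/3$, or the exponents in Theorems 2(b) and 3(c), are optimal.

## 8 Relation to Prior Work

Makelov et al. (2023) showed that a subspace patch can join a disconnected direction to a dormant one. Sutter et al. (2026) extended this to parasite features, and Grant et al. (2025) study the unnatural states that interventions can create. These constructions start from a given discriminative direction. We ask for which features one exists.

The closest mathematical result is due to Bailey et al. (2019, Theorem 5.4). In our terms, they show that the additive Boolean functions on any Latin square are indicators of disjoint unions of rows, columns, letters and inflated "corner sets". On a group's table, these are the padded carries. **The case $\Delta(f)=0$ of Theorem 1 is therefore theirs.** It allows neither spread nor errors. Our contribution is the stability bound, uniform over all finite groups, together with the spread thresholds and the consequences for interventions. Our proofs do not use their theorem.

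Theorem 1 is an analogue of the theorem of Friedgut, Kalai and Naor (2002) that nearly linear Boolean functions on the cube are nearly dictators. Versions are known on other domains, including slices (Filmus, 2016) and the binary Grassmann scheme (Filmus et al., 2026). On the cube the distance is linear in the squared error, whereas here a square root is unavoidable.

Several ingredients are classical. Equation (2) says that the carry cocycle (see Isaksen, 2002) is a coboundary over the reals. Step 1 of Appendix A is the Fourier analysis of linearity testing (Blum et al., 1993; Bellare et al., 1996), with the representation-dimension bound familiar from Gowers (2008). The six- and eight-point configurations of Appendix B are those of the Thomsen and Reidemeister conditions in web geometry.

## 9 Conclusion

In an additive layer for a group task, the features that can be read with small spread are essentially the unary ones and the carries. Under graded steering, the same restriction binds linear alignments of every rank. In this model, the carry is the one kind of relation for which storing the inputs and the answer already supplies a tight discriminative direction. How common parasite features are should therefore be judged on other intermediate variables as well.

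## A Proof of Theorem 1

The lower bound holds because padded carries are additive. For the upper bound, let $\varepsilon=\Delta(f)$. We may assume $\varepsilon<0.01$. All implied constants are absolute.

We use the symmetric coordinates $x_1=a$, $x_2=b$, $x_3=(ab)^{-1}$. They are pairwise independent and satisfy $x_1x_2x_3=1$. The proof has four steps:

1. We approximate $f$ by an integer-valued additive function, which determines a base $m$.
2. We finish the proof when $m$ is large.
3. When $m$ is small, we show that two of the three summands are nearly scaled digits.
4. We turn the third summand into a digit plus padding.

**Step 1.** *There are a surjective homomorphism $\chi:G\to\mathbb Z_m$ and an integer-valued $F=\sum_iX_i(x_i)$ such that $X_i\equiv\chi/m+\theta_i\pmod1$ for constants $\theta_i$, and $\mathbb E(F-f)^2=O(\varepsilon)$.*

*Proof.* Let $\sum_iY_i(x_i)$ be the best additive fit to $f$, and let $\varphi_i=e(Y_i)$. Since $f$ is integer-valued, $\|\varphi_1\varphi_2\varphi_3-1\|_2\le2\pi\sqrt\varepsilon$. Therefore $\operatorname{Re}\mathbb E\,\varphi_1\varphi_2\varphi_3\ge1-2\pi^2\varepsilon>2^{-1/2}$.

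For an irreducible unitary representation $\mathsf R$, put $\hat\varphi(\mathsf R)=\mathbb E_x\varphi(x)\mathsf R(x)$. Parseval's identity reads $\sum_{\mathsf R}\dim\mathsf R\,\|\hat\varphi_i(\mathsf R)\|_{\rm HS}^2=1$. Fourier inversion and Cauchy–Schwarz give

$$|\mathbb E\,\varphi_1\varphi_2\varphi_3|=\Big|\sum_{\mathsf R}\dim\mathsf R\ \operatorname{tr}\big(\hat\varphi_1(\mathsf R)\hat\varphi_2(\mathsf R)\hat\varphi_3(\mathsf R)\big)\Big|\le\max_{\mathsf R}\|\hat\varphi_1(\mathsf R)\|_{\rm op}.$$

Parseval also gives $\|\hat\varphi_1(\mathsf R)\|_{\rm op}\le(\dim\mathsf R)^{-1/2}$, so the maximum is attained in dimension one. Thus $\|\varphi_1-e(\chi/m+\theta_1)\|_2\le2\pi\sqrt\varepsilon$ for some $m$, $\chi$ and $\theta_1$.

Put $\omega_i=\varphi_i\,e(-\chi/m)$. As $\sum_i\chi(x_i)=0$, we get $\|e(\theta_1)\omega_2(x_2)\omega_3(x_3)-1\|_2\le4\pi\sqrt\varepsilon$. Fixing the best value of $x_3$ yields $\theta_2$ with $\|\omega_2-e(\theta_2)\|_2\le4\pi\sqrt\varepsilon$. Then $\theta_3=-\theta_1-\theta_2$ satisfies $\|\omega_3-e(\theta_3)\|_2\le8\pi\sqrt\varepsilon$.

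Let $X_i$ be a nearest point to $Y_i$ in $\chi/m+\theta_i+\mathbb Z$. Since $|e(t)-1|\ge4|t|$ for $|t|\le\frac12$, we have $\|X_i-Y_i\|_2=O(\sqrt\varepsilon)$. The sum of the $X_i$ is an integer. ∎

Set $\delta^2=\mathbb E(F-f)^2=O(\varepsilon)$. It now suffices to show $\operatorname{dist}(f)=O(\delta)$. As $F-f$ is integer-valued, $\Pr[F\ne f]\le\mathbb E|F-f|\le\delta^2$.

Let $Z_i=\mathbb E[F|x_i]$, which is $X_i$ plus a constant, and let $\mu=\mathbb EF$. Write $\mathrm d(t,I)$ for the distance from $t$ to an interval $I$. Since $\mathbb E[f|x_i]\in[0,1]$,

$$F=Z_1+Z_2+Z_3-2\mu,\qquad\mathbb E\,\mathrm d(Z_i,[0,1])\le\delta^2.\tag{3}$$

**Step 2.** *If $m\delta\ge1/20$, then $\operatorname{dist}(f)=O(\delta)$.*

*Proof.* Suppose $T\bmod1$ is uniform on a coset of $\frac1m\mathbb Z/\mathbb Z$, and that $D=\mathrm d(T,[-s,1+s])$ has mean at most $\delta^2$, where $s\ge0$. If $T\notin[0,1)$, then either $D>\delta$, or $T$ is within $s+\delta$ of an integer. This has probability at most $\delta+2(s+\delta)+1/m$. In that event $|\lfloor T\rfloor|\le1+s+D$. Therefore $\mathbb E|\lfloor T\rfloor|=O(s+\delta)$.

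Apply this to $Z_1$ and $Z_2$ with $s=0$. Writing $\{\cdot\}$ for the fractional part, we find $\mu=\mathbb E\{Z_1\}+\mathbb E\lfloor Z_1\rfloor=\frac12+O(\delta)$. Next apply it to $W=2\mu-Z_3$, with $s=|2\mu-1|=O(\delta)$.

Outside an event of probability $O(\delta)$, all of $Z_1,Z_2,W$ thus lie in $[0,1)$. The integer $F=Z_1+Z_2-W$ then equals $\mathbf 1[\{Z_1\}+\{Z_2\}\ge1]$.

Finally, $\{Z_i\}=(d_i+r_i)/m$ for digits $d_i$ and constants $r_i\in[0,1)$. So this indicator is $\mathbf 1[d_1+d_2\ge m]$ or $\mathbf 1[d_1+d_2\ge m-1]$. Both are padded carries, because the event $d_1+d_2=m-1$ depends only on $c$. ∎

From now on $m\delta<1/20$, which includes the case $\delta=0$. Put $\tau=3m\delta<0.15$.

The values of $Z_i$ lie in a coset of $\frac1m\mathbb Z$. At most $m+1$ points of this coset lie in $(-\frac1{2m},1+\frac1{2m})$. They are therefore contained in $[z_i,z_i+1]$ for some $z_i$ in the coset. Define $Z_i'$ by moving each value of $Z_i$ outside this interval into it by an integer shift. By (3) and Markov's inequality, $\Pr[Z_i'\ne Z_i]\le2m\delta^2$. We can write

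$$Z_i'=z_i+d_i(x_i)/m+u_i(x_i),$$

where $d_i$ is a digit, and $u_i\in\{0,1\}$ vanishes unless $d_i=0$. Let $F'=\sum_iZ_i'-2\mu$, which is integer-valued.

A **block** is the set of inputs with given values of $\chi(x_1)$ and $\chi(x_2)$. It has probability $m^{-2}$. On a block, the $x_i$ are pairwise independent and uniform on cosets of $\ker\chi$. Hence, for every block,

$$\Pr[F'\ne f\mid\text{block}]\le m^2\delta^2+3m\cdot2m\delta^2\le\tau^2.\tag{4}$$

**Step 3.** *Let $p_i=\Pr[u_i=1\mid d_i=0]$ and $v_i=\min(p_i,1-p_i)$. At least two of $v_1,v_2,v_3$ are at most $\tau$.*

*Proof.* It suffices to show $v_iv_j\le\tau^2$ for $i\ne j$. Condition on the block where $d_i=d_j=0$. There, $F'$ is an integer constant plus $S=u_1+u_2+u_3$. By (4), $S$ lies in a fixed pair of consecutive integers with probability at least $1-\tau^2$. There are three cases.

- If the pair misses $\{2,3\}$, then $\tau^2\ge\Pr[u_i=u_j=1]=p_ip_j$.
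- If it misses $\{0,1\}$, then $\tau^2\ge\Pr[u_i=u_j=0]=(1-p_i)(1-p_j)$.
- Otherwise the pair is $\{1,2\}$. The indicator of $S\in\{0,3\}$ is $1-S+u_1u_2+u_1u_3+u_2u_3$. Let $p$ be the mean of the third bit on this block. Pairwise independence gives $\tau^2\ge p\,p_ip_j+(1-p)(1-p_i)(1-p_j)$.

In each case the right side is at least $v_iv_j$. ∎

**Step 4.** *If $m\delta<1/20$, then $\operatorname{dist}(f)=O(\delta)$.*

*Proof.* Let $v_i,v_j\le\tau$, and let $k$ be the remaining index. Replace $u_i$ on $\{d_i=0\}$ by its majority value, and do the same for $u_j$. This changes $F'$ into a function $F''$ with

$$\Pr[F''\ne f]\le\delta^2+6m\delta^2+2\tau/m=O(\delta),\qquad\Pr[F''\ne f\mid\text{block}]\le\tau^2+2\tau\le3\tau.$$

If the majority value is 1, then $d_i/m+u_i=(d_i'+1)/m$ for the digit $d_i'=(d_i-1)\bmod m$. So, after renaming digits, $F''$ is $(d_i+d_j)/m$ plus a function of $x_k$. That function is constant on every coset of $\ker\chi$ except possibly one.

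Choose a new digit $d_k$ of $x_k$ so that $d_1+d_2+d_3\equiv m-1\pmod m$ on all inputs. This sum is $m-1$ or $2m-1$, and it is $2m-1$ exactly when $d_1+d_2\ge m$. So $\kappa=(d_1+d_2+d_3-m+1)/m$ is a carry. It is constant on blocks. We have $F''=\kappa+U(x_k)$, where $U$ is integer-valued and constant on all cosets but at most one.

Call a value of $x_k$ *illegal* if $F''\notin\{0,1\}$ at some input having that value. Fix a coset for $x_k$. Among its blocks, choose one with $\kappa=0$ (take $d_i=0$), and one with $\kappa=1$ if there is any. An illegal value makes $F''\notin\{0,1\}$ on all of its inputs in one of these two blocks. Illegal values thus form at most a $6\tau<1$ fraction of the coset.

On a coset where $U$ is constant, either all values are illegal or none is, so none is. The total probability of illegal values is therefore at most $6\tau/m=18\delta$. Reset $U$ to 0 on them. On legal values, $U\in\{0,1\}$, because each value of $x_k$ occurs with $\kappa=0$. Now $\kappa+U$ is a padded carry within $O(\delta)$ of $f$. ∎

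Steps 2 and 4 cover all cases, which proves Theorem 1.

## B Proof of Theorem 2

Let the additive function $w$ $(\rho,\varepsilon)$-read $f$. If the good inputs do not include both classes, then $f$ is $\varepsilon$-close to a constant and we are done. Otherwise, divide $w$ by its actual gap and shift it. On good inputs we then have

$$w\in[-\rho,0]\ \text{ if }f=0,\qquad w\in[1,1+\rho]\ \text{ if }f=1.\tag{5}$$

By Theorem 1, it suffices to bound $\Delta(f)$. Step 1 expresses $\Delta$ through signed sums, Step 2 proves part (a), and Steps 3–5 prove part (b).

For $F:G^2\to\mathbb R$, let $\tilde F(x,y,z)=F(x^{-1}y,y^{-1}z)$. The answer for this input is $x^{-1}z$. With all variables independent and uniform on $G$, define

$$T_8F=\sum_{i,j,k\in\{0,1\}}(-1)^{i+j+k}\tilde F(x_i,y_j,z_k).$$

For abelian $G$, also define

$$T_6F=\sum_{i\in\mathbb Z_3}\big[F(a+t_i,b+t_{i+1})-F(a+t_{i+1},b+t_i)\big].$$

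Each term evaluates $F$ at a uniform input.

**Step 1.** *For $\ell\in\{6,8\}$, $T_\ell$ vanishes on additive functions, and $\mathbb E(T_\ell F)^2=\ell\,\Delta(F)$.*

*Proof.* For unary $F$, the terms cancel in pairs. We may therefore subtract the best additive fit, and assume that $F$ has mean zero given each of $a,b,c$. It remains to check that the $\ell$ terms are orthogonal.

In $T_8$, for any two terms, some variable occurs in only one of them. Averaging over that variable gives zero.

In $T_6$, two inputs with the same sign are independent. Two with opposite signs differ by $(t,0)$, $(0,t)$ or $(t,-t)$, where $t$ is uniform and independent of the first input. Averaging over $t$ gives zero. ∎

**Step 2.** *If $\rho<\rho_G$, then $\Delta(f)\le16\varepsilon$.*

*Proof.* Take $\ell=6$ for abelian $G$, and $\ell=8$ otherwise. Let $w'=(w+\rho/2)/(1+\rho)$. By (5), on good inputs,

$$|w'-f|\le\frac{\rho}{2(1+\rho)}<\frac1\ell.$$

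If all $\ell$ inputs are good, then $T_\ell f=T_\ell(f-w')$ is an integer of absolute value below 1, so it is zero. Some input is bad with probability at most $\ell\varepsilon$, and $|T_\ell f|\le4$ always. Step 1 gives $\ell\,\Delta(f)\le16\ell\varepsilon$. ∎

This proves (a). For (b), we may assume $0<\varepsilon<1/8$. Larger $\varepsilon$ is trivial, and $\varepsilon=0$ follows by taking a limit. Put

$$\delta=\varepsilon^{2/3}<\tfrac14,\qquad\theta=64\varepsilon^{1/3}\ge64\delta,\qquad K=7/(1-\rho).$$

For $v:G\to\mathbb R$ and $\gamma\in G$, write $\|v\|=\mathbb E_z|v(z)|$ and $(\gamma v)(z)=v(\gamma^{-1}z)$. Define

$$\nu(v)=\mathbb E_\gamma\|\gamma v-v\|=\mathbb E_{z,z'}|v(z)-v(z')|.$$

This functional is translation invariant and 2-Lipschitz. Let $V_{x,y}$ be the function $z\mapsto\tilde f(x,y,z)$, so that $V_{\gamma x,\gamma y}=\gamma V_{x,y}$. Let

$$B=V_{x_0,y_0}-V_{x_1,y_0}-V_{x_0,y_1}+V_{x_1,y_1}.$$

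Since $T_8f=B(z_0)-B(z_1)$ and $|T_8f|\le4$, Step 1 gives

$$2\Delta(f)\le\mathbb E\,\nu(B).\tag{6}$$

Call $(x,y)$ *clean* if the input $(x^{-1}y,y^{-1}z)$ is bad for at most a $\delta$ fraction of $z$. Cleanliness is invariant under left translation. By Markov's inequality, it fails with probability at most $\varepsilon/\delta$.

**Step 3.** *There are lists $L(x_0,x_1)$ and $L'(y_0,y_1)$, each of at most $K^2$ functions, with $L'(\gamma y_0,\gamma y_1)=\gamma L'(y_0,y_1)$ and the following property. If all four pairs $(x_i,y_j)$ are clean, then $B$ is within $16\delta$ of a member of each list.*

*Proof.* Fix $x_0,x_1$, and let $Y$ be the set of $y$ that are clean with both. By additivity,

$$\tilde w(x_0,y,z)-\tilde w(x_1,y,z)=U(y)+W(z)$$

for some functions $U,W$. Take $y,y'\in Y$. For all but a $4\delta<1$ fraction of $z$, the four inputs given by $\{x_0,x_1\}\times\{y,y'\}\times\{z\}$ are good. By (5), this implies $|U(y)-U(y')|\le6$. So $Y$ splits into at most $K$ bins, on each of which $U$ varies by less than $1-\rho$.

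For two good inputs, the difference of $w$ lies in $(-\infty,-1]$, $[-\rho,\rho]$ or $[1,\infty)$, according as the difference of $f$ is $-1$, $0$ or $1$. These intervals are at least $1-\rho$ apart. Hence, for $y,y'$ in one bin, the functions $V_{x_0,y}-V_{x_1,y}$ and $V_{x_0,y'}-V_{x_1,y'}$ agree at every $z$ where the four inputs are good. They take values in $\{-1,0,1\}$, so they are within $8\delta$ of each other.

Pick one such function per bin, and let $L(x_0,x_1)$ consist of all differences of two picks. Exchanging the roles of $x$ and $y$ gives $L'$. To make $L'$ equivariant, construct it for $y_0=1$ and translate. ∎

**Step 4.** *If $\nu(v')>\theta/2$, then for every $v$, $\Pr_\gamma\big[\|v-\gamma v'\|\le32\delta\big]\le1/q+384\,\delta/\theta$.*

*Proof.* The set of such $\gamma$ lies in a left translate of $S=\{\gamma:\|\gamma v'-v'\|\le64\delta\}$. The set $S$ is symmetric and contains 1. If it generates a proper subgroup, then $|S|/|G|\le1/q$.

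Otherwise its Cayley graph is connected. The closed neighborhoods of every third vertex on a shortest path are disjoint and have size $|S|$. So the diameter is at most $3|G|/|S|$. By the triangle inequality, $\theta/2<\nu(v')\le64\delta\cdot3|G|/|S|$. This gives $|S|/|G|\le384\,\delta/\theta$. ∎

**Step 5.** *$\Delta(f)=O\big(K^4(\varepsilon^{1/3}+1/q)\big)$.*

*Proof.* Let $E$ be the event that all four pairs are clean and $\nu(B)>\theta$. On $E$, Step 3 gives $v\in L(x_0,x_1)$ and $v'\in L'(y_0,y_1)$ with

$$\|v-v'\|\le32\delta,\qquad\nu(v')>\theta-32\delta\ge\theta/2.$$

Replace $(y_0,y_1)$ by $(\gamma y_0,\gamma y_1)$ for an independent uniform $\gamma$. This preserves the joint distribution, and translates $L'$ by $\gamma$. Step 4 and a union bound over the two lists give $\Pr[E]\le K^4(1/q+384\,\delta/\theta)$.

Since $\nu(B)\le4$, inequality (6) yields

$$2\Delta(f)\le\theta+4\big(4\varepsilon/\delta+\Pr[E]\big)\le80\,\varepsilon^{1/3}+4K^4\big(1/q+6\,\varepsilon^{1/3}\big).\qquad∎$$

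Theorem 1 now gives part (b).

## C Proofs of Theorem 3 and Corollary 1

Let $P$ be the alignment's projection. Define

$$u=\langle\boldsymbol\psi,P\mathbf h\rangle,\qquad R=u-\langle\boldsymbol\psi,\mathbf h\rangle+o(c).$$

Both are additive by Assumption 1. For base $\mathbf x$ and source $\mathbf x'$, the quantity $t$ of Assumption 2 is $t(\mathbf x,\mathbf x')=u(\mathbf x')-R(\mathbf x)$.

**Parts (a) and (c).** Let $w=(u+R)/(2\delta_1)$, so that

$$w(\mathbf x')-w(\mathbf x)=\frac{t(\mathbf x,\mathbf x')-t(\mathbf x',\mathbf x)}{2\delta_1}.$$

If the intervention succeeds in both directions, the pair satisfies the inequalities of Definition 2. With $M=|G|^2$, at most $2\varepsilon M^2$ ordered pairs therefore violate them.

Let $k=\lfloor\sqrt{2\varepsilon}\,M\rfloor$. Order each class by $w$, and discard its $k$ lowest and $k$ highest inputs (or the whole class, if it has fewer than $2k$).

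Suppose two remaining inputs violate an inequality. Each can be replaced by any of the $k$ discarded inputs at the appropriate end of its class, and the violation persists. This produces $(k+1)^2>2\varepsilon M^2$ violating pairs, a contradiction.

We discarded at most $4k\le6\sqrt\varepsilon\,M$ inputs, so $w$ $(\rho,6\sqrt\varepsilon)$-reads $f$. Theorem 2 gives (a) and (c).

**Part (b).** For $i\in\{0,1\}$, averaging gives a base $\mathbf x_i$ in class $i$ that fails on at most an $\varepsilon/\Pr[f=i]$ fraction of sources. The sources that succeed with both bases have probability at least $1-\varepsilon/\operatorname{Var}f$.

Among these sources, class $i$ satisfies $|u-R(\mathbf x_i)|\le\delta_0$. Class 1 also satisfies $u\ge R(\mathbf x_0)+\delta_1$. So $u/(\delta_1-\delta_0)$ reads $f$ on them with ratio $2\rho/(1-\rho)<1/3$. Theorem 2(a) gives (b). ∎

**Proof of Corollary 1.** Define $w$ as in parts (a) and (c). It is a sum of functions of $a$, $b$ and the integer $a+b$. It satisfies the inequalities of Definition 2 on all inputs, with $\rho<1/2$. The terms of $T_6$ still cancel in pairs for such a sum.

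Every six-point configuration in $\mathbb Z_{10}^2$ lifts to two-digit inputs, by taking $a,b\in\{10,\dots,19\}$ and $t_i\in\{0,\dots,9\}$. The rounding in Step 2 of Appendix B gives $T_6f=0$ on each lift. Hence $\Delta(f)=0$ on $\mathbb Z_{10}$, and $f$ is a padded carry by Theorem 1. Its base is the order of a quotient of $\mathbb Z_{10}$, so it divides 10. ∎
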